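# Lifted k-cycle inequalities for the Asymmetric Traveling Salesman Problem with precedence variables: a logarithmic barrier for compact formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gouveia and Pesneau lifted the 3-cycle and 4-cycle inequalities on precedence variables with arc variables, and asked what can be gained from longer cycles. We determine this gain for liftings that have nonnegative coefficients, keep the right-hand side and are valid for all tours. We characterize the integer liftings. New ones exist for every $k\ge5$, but the lifted 3-cycle inequalities imply them within a factor 2. For real coefficients, the corresponding factor lies between $\ln k-1$ and $\ln k+2$. Our main result is that no compact model does essentially better. For fixed $t$ and large $k$, every linear extended formulation with at most $k^t$ inequalities that admits all tours violates some lifted $k$-cycle inequality by a factor $\Omega(t^{-4}\ln k)$.

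**Keywords** Asymmetric Traveling Salesman Problem, Precedence Variables, Lifting, Extended Formulations.

## 1 Introduction

Consider the complete directed graph on the nodes $0,1,\dots,n$. A *tour* is a Hamiltonian circuit, read from the depot $0$. The Precedence Constrained Asymmetric Traveling Salesman (PCATS) problem asks for a cheapest tour that visits prescribed pairs of nodes in a prescribed order. A standard way to model it, based on [9], uses variables $x_{ij}$ indicating that arc $(i,j)$ is traversed and variables $v_i^j$ indicating that $i$ is visited before $j$. One writes inequalities that hold for all tours and then fixes the prescribed $v$ variables.

Among the most useful of these are the lifted 3-cycle inequalities, suggested by Letchford and used in [16] and [7]. In [7, Section 3.1.3], Gouveia and Pesneau give a lifted 4-cycle inequality and observe that its natural extension to five nodes is invalid. They ask for lifted $k$-cycle inequalities with $k>4$ that are not combinations of shorter ones.

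Later work strengthened these models with flow variables [17, 14, 8]. The same two sets of variables have also been studied for the Target Visitation problem [10, 15], and small members of our families may occur among the facets computed for that problem. We know of no earlier description of the liftings for general $k$, and of no bound on their strength. Lower bounds for approximate extended formulations are known for constraint satisfaction and for the metric traveling salesman problem, among others [4, 13, 11]. They do not address this family of inequalities.

Section 2 defines the liftings and measures, in the spirit of Goemans [5], how closely a relaxation approximates them. Section 3.1 characterizes the integer liftings and answers the question of [7] for every $k\ge 5$. Sections 3.2 and 3.3 show that real liftings improve on the lifted 3-cycle inequalities by a factor $\ln k+O(1)$ in the worst case. Section 4 shows that a factor of order $\ln k$ remains for every linear formulation of size polynomial in $k$. The proof of this result is in the appendix.

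We finish this section with some terminology. We write $[k]=\{1,\dots,k\}$, $H_k=\sum_{i\le k}1/i$, and $x(D)=\sum_{(i,j)\in D}x_{ij}$. Tours are identified with their vectors $(x,v)$. A *relaxation* is a polyhedron in the $(x,v)$ space that contains all tours. It has *size at most $r$* if it is the projection of a polyhedron defined by at most $r$ inequalities and any number of equations.

## 2 Formulation

Let L3 be the relaxation defined by $x\ge0$, the 2-cycle equations and the lifted 3-cycle inequalities
$$v_i^j+v_j^i=1,\tag{1}$$
$$v_i^j+v_j^l+v_l^i+x_{ji}\le2,\tag{2}$$
where $i,j,l\in[n]$ are distinct. The *slack* of a cycle $C=(i_1,\dots,i_q)$ of distinct nodes of $[n]$ is
$$s_C=q-1-\big(v_{i_1}^{i_2}+\dots+v_{i_{q-1}}^{i_q}+v_{i_q}^{i_1}\big).$$
Draw $C$ as a convex polygon. By (1), if a diagonal splits $C$ into two cycles, both oriented like $C$, then their slacks add up to $s_C$.

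By symmetry we may fix the cycle $(1,\dots,k)$, where $3\le k\le n$. We read its nodes modulo $k$ and write $s$ for its slack. A *lifting* is a vector $a\ge0$, indexed by the arcs, such that every tour satisfies
$$\sum_{i=1}^k v_i^{i+1}+ax\le k-1,\qquad\text{that is,}\qquad ax\le s.\tag{3}$$
The *ratio* of a relaxation $Q$ is
$$\rho_k(Q)=\inf\{\rho\ge0:\ ax\le\rho s\text{ holds on }Q\text{ for every lifting }a\}.$$
It is the factor by which the lifting coefficients must be divided before $Q$ implies all the inequalities (3). It compares inequalities and is not an integrality gap.

A node $i\in[k]$ is a *descent* of a tour if $i+1$ is visited before $i$. On a tour, $s$ is the number of descents minus one. In particular, if we cut the cycle into two paths, a tour that visits each path in order has $s\le1$. We call such a tour a *shuffle*.

A *chord* is an arc $(i,j)$ with $i,j\in[k]$ and $j\ne i+1$. Two chords *cross* if they have four distinct ends that alternate around the cycle. The tours with $s=0$ are those that visit $[k]$ in cyclic order. They use no chord, and every other arc belongs to one of them. Hence a lifting vanishes outside the chords.

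Let $P$ be a directed path of $r$ chords. Consider a tour that traverses $P$ first and then visits the rest of $[k]$ in cyclic order, starting after the last node of $P$. A node $l$ can be a descent only if $l+1$ lies on $P$, so $s\le r$. If $P$ goes from $i$ to $i+1$, then $i$ is not a descent and $s\le r-1$. Therefore every lifting satisfies
$$a_{ij}\le1\ \text{ for each chord},\qquad a(P)\le |P|-1\ \text{ for each path $P$ of chords from $i$ to $i+1$}.\tag{4}$$

## 3 Strengthening the cycle inequalities

### 3.1 Integer liftings

Consider the following conditions on a set $D$ of chords.

(a) No two chords of $D$ cross.

(b) For no $i$ does $D$ contain a directed path from $i$ to $i+1$.

**Lemma 1** *If $D$ satisfies (a) and (b), and its underlying simple graph is a forest, then $x(D)\le s$ on* L3.

*Proof.* The chords of $D$ cut the polygon into faces, which we orient like the cycle. The slacks of the faces add up to $s$, and each chord of $D$ is the reverse of an arc of exactly one face.

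Each face has at least two arcs whose reverses are not in $D$. Indeed, one of its sides is not in the forest, and this side is an arc $(i,i+1)$. If the reverses of all its other arcs were in $D$, they would form a path from $i$ to $i+1$.

Write the face as $(u_1,\dots,u_q)$, with $(u_q,u_1)$ and $(u_r,u_{r+1})$ two such arcs. Triangulate it by $(u_l,u_{l+1},u_q)$ for $l<r$ and $(u_r,u_l,u_{l+1})$ for $r<l<q$. By (2), the triangle with index $l$ has slack at least $x_{u_{l+1}u_l}$. Summing over all triangles of all faces gives the result. ∎

**Theorem 1** *An integer vector is a lifting if and only if it is the incidence vector of a set $D$ of chords satisfying (a) and (b). For such a set, $x(D)\le2s$ on* L3.

*Proof.* By (4), an integer lifting is the incidence vector of a set satisfying (b). Two crossing chords lie in a common shuffle, obtained by cutting the cycle into two paths that each contain one end of each chord. This gives (a).

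Conversely, let $D$ satisfy (a) and (b). The chords of $D$ used by a given tour form a forest, so by Lemma 1 there are at most $s$ of them.

Finally, the underlying graph of $D$ is outerplanar. Repeatedly remove a node of degree at most two, and put its edges in different classes. This splits the graph into two forests, and Lemma 1 applies to each. ∎

For example, let $D_k$ consist of the $2k-5$ chords appearing in
$$\sum_{i=1}^k v_i^{i+1}+\sum_{j=2}^{k-1}x_{j,j-1}+\sum_{j=3}^{k-1}x_{j1}\le k-1.\tag{5}$$
These chords do not cross, they avoid node $k$, and they all go to a smaller node. Thus (5) is valid. For $k=3$ and $k=4$ we recover the inequalities of [7]. For $k=5$ we obtain the invalid candidate of [7] with the single term $x_{42}$ removed.

**Corollary 1** *For $k\ge5$, inequality (5) is not implied by $x\ge0$, the equations (1) and all the liftings, integer or not, of all the cycles of length less than $k$.*

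*Proof.* Let $\delta=1/(2k+2)$ and $\mu=2-1/(k-3)$. Put $v_j^i=\delta$ and $v_i^j=1-\delta$ for $i<j$. Put $x=\delta/\mu$ on $D_k$ and $x=0$ elsewhere. Then $s=(k-2)\delta<x(D_k)$, so (5) is violated.

Let $a$ be a lifting of a cycle $C$ of length $q$, with $3\le q<k$. If at least two arcs of $C$ go to a smaller node, then $s_C\ge1-2\delta\ge ax$ by (4). Otherwise $C$ lists its nodes in increasing order and $s_C=(q-2)\delta$. As $2q-5\le\mu(q-2)$, it suffices to show that $a(D_k)\le2q-5$.

Any $p\ge2$ nodes span at most $2p-3$ arcs of $D_k$. This settles the case where $C$ has a node outside $[k-1]$. In the other case, let $j$ be the largest node of $C$.

- If $1\notin C$, then $C$ spans at most $q-1$ arcs of $D_k$. In case of equality they form a path from $j$ to its successor on $C$. By (4), $a(D_k)\le q-2\le 2q-5$.
- If $1\in C$, then $(j,1)$ is not a chord of $C$, and at most $2q-4$ arcs remain. In case of equality they include the path $j,j-1,1$, and (4) applies again. ∎

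### 3.2 The harmonic inequality

Fractional coefficients allow every chord to be lifted at once. Let $g_{ij}=(j-i-1)\bmod k$ be the number of nodes skipped by the chord $(i,j)$.

**Lemma 2** *Every tour satisfies*
$$\sum_{i=1}^k v_i^{i+1}+\sum_{\text{chords }(i,j)}\frac{x_{ij}}{2\min\{g_{ij},\,k-1-g_{ij}\}+1}\le k-1.\tag{6}$$

*Proof.* Replace each $i\in[k]$ by two consecutive nodes $i^-,i^+$, both in the tour and in the cycle. The number of descents does not change. A used chord $(i,j)$ becomes the chord $(i^+,j^-)$ of the new cycle, and these chords are node-disjoint. The chord $(i^+,j^-)$ has $2g_{ij}$ nodes on one side and $2(k-1-g_{ij})$ on the other. It therefore crosses at most $2\min\{g_{ij},k-1-g_{ij}\}$ used chords.

We now apply the argument of Caro and Wei (see [1]). Order the used chords at random, and keep those that precede all the chords they cross. The expected number kept is at least the second sum in (6). The kept chords satisfy (a), and they satisfy (b) because they are node-disjoint. By Theorem 1 there are at most $s$ of them. ∎

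Since $2/(2g+1)\ge1/(2g+1)+1/(2g+2)$, the coefficients of the chords leaving a given node add up to at least $H_k-3/2\ge\ln k-1$.

### 3.3 The strength of all liftings

Let GP be the preferred relaxation of [7] (column F of their Table 1), with no precedence prescribed. It adds to L3 the assignment equations, the inequalities $x_{ij}\le v_i^j$, and two cut families.

- The GDDL inequalities bound $1+v_l^i-v_l^j$ by the $x$-value of each cut separating $\{i,j\}$ from $\{0,l\}$.
- The simple cut inequalities bound $v_i^j$ by the $x$-value of certain cuts of the graph with one node deleted.

**Theorem 2** *For $3\le k\le n$, we have $\ln k-1\le\rho_k(\mathrm{GP})\le\rho_k(\mathrm{L3})\le\ln k+2$.*

*Proof of the lower bound.* Put $x=1/n$ on all arcs, and $v_j^i=1/n$, $v_i^j=1-1/n$ for $i<j$. This point satisfies (1), (2), the assignment equations and $x_{ij}\le v_i^j$. The cuts of the two families have value at least $2-2/n$ and $1-1/n$ respectively, so the point is in GP. Here $s=(k-2)/n$, while the lifting (6) has $ax\ge k(\ln k-1)/n$. ∎

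The same point has $x(D_k)/s=2-1/(k-2)$, so the factor 2 in Theorem 1 is asymptotically tight.

For the upper bound we sort the chords into levels and cover each level by shuffles. This is a weighted analogue of the $\alpha\log\alpha$ bound on clique covers of circle graphs with independence number $\alpha$ (see Kostochka and Kratochvíl [12]).

*Proof of the upper bound.* Fix a point of L3 and a lifting $a$. For $1\le i<j\le k$, let $h(i,j)$ be the slack of the cycle $(i,i+1,\dots,j)$. Thus $h(i,i+1)=0$ and $h(1,k)=s$. By additivity and (2),
$$h(i,j)\ge h(i,l)+h(l,j)+\max\{x_{li},x_{jl},x_{ij}\}\qquad(i<l<j).\tag{7}$$
In particular, $h$ is nonnegative and does not decrease when the interval grows. Whenever the terms are defined, (7) gives
$$h(i+1,j),\ h(i,j-1)\le h(i,j)-x_{ij},\qquad h(i-1,j),\ h(i,j+1)\ge h(i,j)+x_{ji}.\tag{8}$$

For $i<j$, give the chord $(i,j)$ the range $\big(h(i,j)-x_{ij},\,h(i,j)\big]$, and the chord $(j,i)$ the range $\big(h(i,j),\,h(i,j)+x_{ji}\big]$. The *span* of either chord is $\{i,\dots,j-1\}$. The arcs $(i,i+1)$ and $(k,1)$ are not chords, so (8) shows that all ranges lie in $(0,s]$. If $F_\theta$ is the set of chords whose range contains $\theta$, then
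$$ax=\int_0^s a(F_\theta)\,d\theta.$$

We first show that the chords of $F_\theta$ whose span contains a given $g$ lie in one shuffle. Interleave $(1,\dots,g)$ and $(g+1,\dots,k)$ so that $i\le g$ precedes $j>g$ exactly when $h(i,j)\ge\theta$. This is possible because $h$ is monotone. Visit the nodes outside $[k]$ last. Let $i\le g<j$.

- If $(i,j)\in F_\theta$, then $i$ precedes $j$. By (8), $j-1$ precedes $i$ if $j>g+1$, and $j$ precedes $i+1$ if $i<g$.
- If $(j,i)\in F_\theta$, then $j$ precedes $i$. By (8), $i-1$ precedes $j$ if $i>1$, and $i$ precedes $j+1$ if $j<k$.

In both cases $i$ and $j$ are consecutive, so the shuffle uses the chord. The coefficients of these chords therefore add up to at most 1.

It follows that $a(F_\theta)$ is at most the least number $r$ of points meeting all the spans of $F_\theta$. Spans are intervals, so $F_\theta$ contains $r$ chords with disjoint spans. Let their ends be $i_1<j_1\le i_2<j_2\le\dots\le i_r<j_r$. For $u\ge2$, (7) and the definition of the ranges give
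$$h(1,j_u)\ge h(1,i_u)+h(i_u,j_u)+x_{j_ui_u}\ge h(1,j_{u-1})+\theta.$$
Hence $r\le1+\min\{k-2,\,s/\theta\}$. Integrating gives $ax\le(2+\ln(k-2))\,s$. ∎

## 4 Limits of extended formulations

Theorem 2 leaves a logarithmic factor to be gained, and one might hope to gain it with more variables. Indeed, [7, Section 4.4] proposes flow formulations as a source of new inequalities. The next theorem, proved in the appendix, shows that a formulation of fixed polynomial size gains at most a constant factor.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For every integer $t\ge1$, all sufficiently large $k$ (depending on $t$) and all $n\ge k$, every relaxation $Q$ of size at most $k^t$ has*
$$\rho_k(Q)\ge c\,t^{-4}\ln k.$$

No assumption is made on the meaning of the extra variables, on the coefficients or on symmetry. With $n=k$, the theorem covers every polynomial sized flow model valid for all tours, and any fixed number of Sherali–Adams rounds applied to such a model.

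It also covers the GDDL, simple cut, 3-cycle-cut and fixed-length path-cut inequalities of [7]. Each of these families consists of polynomially many lower bounds on minimum cuts, which can be written with flow variables.

## 5 Conclusion

For nonnegative liftings that keep the right-hand side, longer cycles do give new inequalities. Their worst-case gain over the lifted 3-cycle inequalities tends to 2 for integer coefficients and is $\ln k+O(1)$ for real coefficients. In this measure, the lifted 3-cycle inequalities are optimal up to a constant among linear formulations of any fixed polynomial size.

We have not determined the right dependence on $t$ in Theorem 3. We have also not tested (5) and (6) computationally.

## 6 Appendix (Proof of Theorem 3)

We encode a random system of difference constraints as a vector $a$. We show that $a$ is a lifting because few of the constraints can hold together, and that a small formulation cannot certify this.

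Fix $t$, and let
$$d=8t+4,\quad \kappa=16d^2,\quad K=\kappa+2,\quad \gamma=\frac1{12K+27},$$
$$m=\lfloor k^{1/(\kappa+6)}\rfloor,\quad R=m^\kappa,\quad p=m^{-2},\quad W=\sum_{1\le I<J\le m}\frac1{J-I}=m(H_m-1).$$
We assume that $k$, and hence $m$, is large.

### 6.1 The construction

For each pair $I<J$ in $[m]$, form a set $S_{IJ}\subseteq\{-R+1,\dots,R-1\}$ by including each element with probability $p$. All choices are independent. The system $S$ is *sparse* if, for every $A\subseteq[m]$ and every $u\in[3R]^A$, at most $K|A|$ pairs $I<J$ of $A$ satisfy $u_I-u_J\in S_{IJ}$.

For given $A$ and $u$ with $|A|=q$, this fails with probability at most $(eqp/2K)^{Kq}\le m^{-Kq}$. There are at most $(3mR)^q$ such choices. Thus $S$ is sparse except with probability at most $\sum_{q\ge1}(3/m)^q=o(1)$.

Label the first $6m^5R\le k$ nodes of the cycle by the tuples
$$(I,b,u,g,J)\in[m]\times[m^2]\times[3R]\times[2m]\times[m],$$
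in lexicographic order of $(I,b,u,g,-J)$. A *cell* is the set of nodes with given $(I,b,u,g)$. A *segment* is the set of nodes with given $(I,b)$, and consists of $N=6mR$ cells.

For all $I<J$, all $b$ and $g$, all $u$ with $R<u\le2R$ and all $z\in S_{IJ}$, give the chord
$$(I,b,u,g,J)\longrightarrow(J,b,u-z,g,I)\tag{9}$$
the coefficient $\gamma/\big(m^2N(J-I)\big)$. Give all other arcs the coefficient zero, and call the resulting vector $a^S$.

### 6.2 Validity

**Lemma 3** *If $S$ is sparse, then $a^S$ is a lifting.*

*Proof.* Fix a tour. If $s=0$ it uses no chord, so assume $s\ge1$. Cut the sequence $1,\dots,k$ after each descent. This gives $w\le s+2\le3s$ *runs*, each visited in increasing order.

Of two node-disjoint arcs of the tour, one is traversed entirely before the other. So if both join the same two runs, their ends appear in the same order in both runs. We call this the *order property*.

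For fixed $b$, let $Ny_{IJ}=Ny_{JI}$ be the number of chords (9) used between the segments $(I,b)$ and $(J,b)$. Put
$$\Sigma_b=\sum_{I<J}\frac{y_{IJ}}{J-I},\qquad\text{so that}\qquad a^Sx=\frac\gamma{m^2}\sum_b\Sigma_b.$$
The chords (9) between a given cell and a given segment have a common tail or a common head, so at most one of them is used. Hence $y_{IJ}\le1$ and $\Sigma_b\le W\le m^2$.

Call $b$ *intact* if each segment $(I,b)$ lies within one run. Fewer than $w$ values of $b$ are not intact. We will prove that
$$\Sigma_b\le(4K+8)w\qquad\text{for every intact }b.\tag{10}$$
This gives $a^Sx\le\gamma(4K+9)w\le s$, as required.

Fix an intact $b$. Put $I$ and $J$ in the same *class* if their segments lie in the same run. There are at most $w$ classes, and they are intervals of $[m]$. No used chord joins two nodes of a run, so $y$ vanishes inside each class. We need three further facts.

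*(i) If $I$ is outside the class $Z$, then $\sum_{J\in Z}y_{IJ}\le1$.*

Suppose that one cell of $(I,b)$ is joined by used chords to $(J,b)$ and $(J',b)$, where $J<J'$ are in $Z$. Within the cell, the node for $J'$ comes before the node for $J$. This contradicts the order property. So each of the $N$ cells contributes at most one chord.

*(ii) Two classes $Z,Z'$ contribute at most 2 to $\Sigma_b$.*

Let $Z$ lie to the left of $Z'$. Choose $I\in Z$ and $J\in Z'$ with $y_{IJ}>0$ and $J-I$ minimum. By the order property, no pair $I'\in Z$, $J'\in Z'$ with $y_{I'J'}>0$ has both $I'<I$ and $J'>J$. Each such pair thus has a member in $\{I,\dots,J\}$. By (i), their total $y$-value is at most $J-I+1\le2(J-I)$, and each has $J'-I'\ge J-I$.

*(iii) For every $A\subseteq[m]$, we have $\sum_{I<J\text{ in }A}y_{IJ}\le2K|A|$.*

Sort the $N|A|$ cells of the segments $(I,b)$, $I\in A$, by the time at which their last node is visited. The cells of each segment appear in their natural order. Cut the list into $N$ groups of $|A|$ consecutive cells. Extend each group $Y$ to a set $Y^+$ by adding, from each segment, its first cell in a later group, if there is one. Then $|Y^+|\le2|A|$.

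Consider a used chord between cells $U$ and $U'$, where $U\in Y$ is the earlier one in the list. We claim that $U'\in Y^+$. Otherwise, the segment of $U'$ has a cell that is completed after $U$ is completed and before $U'$ is started. The last node of that cell would be visited between the two ends of the chord, which is impossible.

The cells of $Y^+$ in any one segment are consecutive, and there are at most $|A|+1\le2m$ of them. They therefore have distinct values of $g$. Split $Y^+$ according to $g$. Each part has at most one cell per segment, and no chord (9) joins different parts. By sparsity, $Y^+$ spans at most $K|Y^+|\le2K|A|$ chords (9). Summing over the $N$ groups proves (iii).

We can now prove (10). By (iii), every nonempty $A$ contains an index $I$ with $\sum_{J\in A\setminus\{I\}}y_{IJ}\le4K$. Start with $A=[m]$ and remove such indices one at a time. This assigns every pair to one of its members, and each index receives a total $y$-value of at most $4K$.

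The *distance* between two classes is the least difference between their members. Call a pair of classes *far* if their distance is at least the size of each. An index in a class $Z$ accounts for at most $4K/|Z|$ of the contribution of the far pairs. So the far pairs contribute at most $4Kw$ to $\Sigma_b$.

Charge every other pair of classes to the smaller class, breaking ties arbitrarily. Let $Z_1,Z_2,\dots$ be the partners charged to $Z$ on one side of it, at distances $\delta_1<\delta_2<\dots$. Then $|Z_i|\ge\max\{|Z|,\delta_i\}$ and $\delta_{i+1}\ge\delta_i+|Z_i|$. Hence $\delta_i\ge2^{i-2}|Z|$ for $i\ge2$.

By (ii), the first partner contributes at most 2. By (i), the others contribute at most $\sum_{i\ge2}|Z|/\delta_i\le2$. Counting both sides, each class is charged at most 8, and (10) follows. ∎

### 6.3 A family of tours

For $\beta\in[R]^m$ and a pair $e=\{I,J\}$ with $I<J$, let $\xi_e(\beta)$ be 1 if $\beta_I-\beta_J\in S_{IJ}$, and 0 otherwise. Define the convex combination
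$$\operatorname{val}_S(\beta)=\frac1W\sum_{I<J}\frac{\xi_{\{I,J\}}(\beta)}{J-I}.$$

Let $T_\beta$ be the tour that visits the labelled nodes in lexicographic order of the keys
$$\big(b,\ u-\beta_I,\ g,\ -I-J,\ \min\{I,J\},\ I\big),$$
and then the remaining nodes in increasing order. This tour does not depend on $S$. It visits the nodes with a given $I$ in increasing order, so $s(T_\beta)\le m$.

If $z=\beta_I-\beta_J$, the two ends of the chord (9) are the only nodes sharing the first five entries of their keys, so $T_\beta$ uses the chord. For any other $z$, the second entries of the two keys differ. The chord could then be used only if its tail had $g=2m$ and its head had $g=1$, which is not the case. Thus $T_\beta$ uses exactly $\xi_{\{I,J\}}(\beta)N/3$ chords (9) between $(I,b)$ and $(J,b)$, and
$$a^Sx(T_\beta)=\frac{\gamma W}3\operatorname{val}_S(\beta).\tag{11}$$

### 6.4 No small certificate

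The next proof combines the decomposition into dense pieces of [6, 13] with a truncated likelihood ratio, as in pseudo-calibration [2]. Brown-Cohen and Raghavendra [3] use a related approach for random constraint satisfaction.

**Lemma 4** *Let $\varphi_1,\dots,\varphi_r$ be fixed nonnegative functions on $[R]^m$, where $r\le R^{2t}$. With probability $1-o(1)$, the function $f=\frac12-\operatorname{val}_S$ is not a nonnegative combination of them.*

*Proof.* We write $\mathbb E$ for the mean over uniform $\beta$, and $\mathbb E_\pi$ for the mean under a distribution $\pi$.

*Decomposition.* For each $i$, start with $\nu=\varphi_i$ and repeat the following step while $\nu\ne0$. Choose an inclusion-wise maximal set $X\subseteq[m]$ for which some event $\beta_X=\alpha$ has probability at least $R^{-3|X|/4}$ under the distribution proportional to $\nu$. (The empty set has this property.) If $|X|>d$, stop. Otherwise, call the restriction of $\nu$ to this event a *piece*, and subtract it from $\nu$.

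No event is used twice, so $\varphi_i$ has at most $(mR+1)^d$ pieces. If the process stops with $|X|>d$, then $R^{-3|X|/4}\,\mathbb E\nu\le R^{-|X|}\max\varphi_i$. In all cases, the remainder $\nu_i$ therefore satisfies
$$\mathbb E\nu_i\le R^{-d/4}\max\varphi_i.\tag{12}$$

Let $\pi$ be the distribution proportional to a piece with set $X$. By maximality, each assignment to $j\ge1$ coordinates outside $X$ has probability less than $R^{-3j/4}$. Using this with $j=1$ or $j=2$, we see that every pair $\{I,J\}\not\subseteq X$ satisfies
$$\pi(\beta_I-\beta_J=z)\le R^{-1/2}\quad\text{for all }z.\tag{13}$$
The uniform distribution satisfies (13) for every pair. None of these distributions depends on $S$.

*The test function.* For a set $F$ of pairs, put $\chi_F=\prod_{e\in F}(\xi_e/p-1)$. Let $\Phi=\sum_F\chi_F$, where $F$ ranges over the sets of pairs that cover at most $d$ indices. There are at most $m^d2^{d^2}\le m^{2d}$ such sets, and $|\chi_F|\le p^{-|F|}\le m^{d(d-1)}$. Thus
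$$|\Phi|\le\sum_Fp^{-|F|}\le M:=m^{d^2+d},\qquad MR^{-1/8}=o(1).$$

Suppose that $\pi$ satisfies (13) for a pair $\{I,J\}\in F$, and let $\psi$ be a function with $|\psi|\le1$ that does not depend on $S_{IJ}$. Condition on all the other sets. Then $\mathbb E_\pi[\psi\chi_F]$ is a sum of independent random variables of mean zero, one for each $z$. The variable for $z$ lies in an interval of length at most $p^{-|F|}\pi(\beta_I-\beta_J=z)$. By (13), the squared lengths add up to at most $p^{-2|F|}R^{-1/2}$. Hoeffding's inequality gives
$$\big|\mathbb E_\pi[\psi\chi_F]\big|\le p^{-|F|}R^{-1/8},\tag{14}$$
except with probability at most $2\exp(-2R^{1/4})$. We will use (14) only $R^{O(t)}$ times, so all these estimates hold together with probability $1-o(1)$. Assume that they do.

*The mean of $f\Phi$.* With $\pi$ uniform and $\psi=1$, (14) gives $\mathbb E\Phi=1+o(1)$. In $(1-\xi_e)\Phi$, the terms $F=\emptyset$ and $F=\{e\}$ cancel. Every other $F$ contains a pair different from $e$, so (14) applies with $\psi=1-\xi_e$. Hence $\mathbb E[(1-\xi_e)\Phi]=o(1)$, uniformly in $e$. It follows that
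$$\mathbb E[f\Phi]=-\tfrac12\mathbb E\Phi+\mathbb E[(1-\operatorname{val}_S)\Phi]=-\tfrac12+o(1).\tag{15}$$

*The contradiction.* Consider a piece with distribution $\pi$ and set $X$. The terms of $\Phi$ that use only pairs inside $X$ add up to $\prod_{e\subseteq X}(\xi_e/p)\ge0$. Estimate (14) applies to all the other terms, so $\mathbb E_\pi\Phi\ge-MR^{-1/8}$.

Suppose that $f=\sum_i\lambda_i\varphi_i$ with $\lambda\ge0$. As $f\le1$, we have $\lambda_i\max\varphi_i\le1$, and the weighted pieces have total mean at most 1. By (12), the weighted remainders have total mean at most $rR^{-d/4}\le1/R$. Therefore
$$\mathbb E[f\Phi]\ge-MR^{-1/8}-M/R=-o(1),$$
which contradicts (15). ∎

### 6.5 End of the proof

We use the factorization argument of Yannakakis [18]. Let $Q$ have size at most $k^t$, and fix a preimage of each tour $T_\beta$ in its extended formulation. The slacks of the defining inequalities at these preimages are nonnegative functions of $\beta$ that do not depend on $S$.

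Suppose that, for some $\rho$ with $0\le\rho\le\gamma W/(6m)$, every lifting $a$ satisfies $ax\le\rho s$ on $Q$. By Lemma 3, this applies to $a^S$ whenever $S$ is sparse. By Farkas' lemma, $\rho s(T_\beta)-a^Sx(T_\beta)$ is then a nonnegative combination of the slack functions and the constant 1. By (11),
$$\frac{\gamma W}3\Big(\frac12-\operatorname{val}_S(\beta)\Big)=\Big(\rho s(T_\beta)-a^Sx(T_\beta)\Big)+\Big(\frac{\gamma W}6-\rho s(T_\beta)\Big).$$
The last term does not depend on $S$, and it is nonnegative because $s(T_\beta)\le m$.

Thus, for every sparse $S$, the function $\frac12-\operatorname{val}_S$ is a nonnegative combination of the same $k^t+2\le R^{2t}$ nonnegative functions. Since $S$ is sparse with probability $1-o(1)$, this contradicts Lemma 4. We conclude that
$$\rho_k(Q)\ge\frac{\gamma W}{6m}=\frac{H_m-1}{72K+162}.$$
As $H_m\ge(\ln k)/(\kappa+6)$, and both $\kappa$ and $K$ are $O(t^2)$, Theorem 3 follows. ∎
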